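# The exact centering threshold of the MZ-family of directions for the second-order cone program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro and Tsuchiya showed that short-step path following for the second-order cone program (SOCP) is polynomial even if an arbitrary member of the Monteiro-Zhang (MZ) family of directions is used at each iteration. We determine how much centering this freedom requires. For problems with $n$ cones of unrestricted dimensions and a constant centering parameter $\sigma<1$, some constant step-size works for all scalings and all starting points in some neighborhood of the central path if and only if $\sigma>\sqrt n/(\sqrt n+2)$. Below this threshold no choice of step-sizes in $(0,1]$ ensures convergence. From distance $\gamma$ to the central path, the best reduction of the duality gap that can then be guaranteed is $\Theta(\gamma^{1/\theta})$ for fixed $n$ and $\sigma$, where $\theta=\sqrt n/2-\sigma/(1-\sigma)$. For sufficiently small step-sizes, we also find the threshold for scalings within a prescribed distance of a commutative one. For semidefinite programming the threshold is obtained exactly in the complex case, and up to a factor $\sqrt2$ in $\sigma/(1-\sigma)$ in the real case.

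**Key words.** second-order cone programming – interior-point methods – Monteiro-Zhang family – centering parameter – polynomial complexity – lower bounds

## 1. Introduction

An iteration of a primal-dual path-following algorithm for the second-order cone program (SOCP) involves three choices: a centering parameter $\sigma$, a scaling of the cone, and a step-size. The Newton directions produced by the possible scalings form the Monteiro-Zhang (MZ) family. It contains the Alizadeh-Haeberly-Overton (AHO) direction [1], the HRVW/KSH/M direction and its dual counterpart, and the Nesterov-Todd (NT) direction [8].

Two kinds of complexity results are known for this family. Results of the first kind restrict the scaling and allow any constant $\sigma\in(0,1)$. Monteiro and Zhang [6] proved such results for semidefinite programming (SDP), using scalings that make the scaled primal and dual variables commute. Tsuchiya [12] treated the HRVW/KSH/M and NT directions for SOCP, and Schmieta and Alizadeh [10] treated the commutative class over symmetric cones.

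Results of the second kind allow an arbitrary scaling at every iteration but demand strong centering. They are due to Monteiro [4] for SDP, to Monteiro and Tsuchiya [5] for SOCP, and to Schmieta and Alizadeh [9] for most symmetric cones. The short-step algorithm of [5] takes $\sigma=1-\delta/\sqrt{2n}$, where $n$ is the number of cones and, for instance, $\delta=1/50$. The estimates of [5] also underlie later work, such as the infeasible method of Chen et al. [2].

This leaves a natural question. Is strong centering a requirement of the family itself, or could one take, say, $\sigma=1/2$ and compensate by damping the steps? The closest negative result we know is that of Muramatsu and Vanderbei [7]. It concerns $\sigma=0$, and gives an SDP on which several directions, including AHO, can lead to a non-optimal point.

We answer the question exactly. Put
$$\sigma_n\equiv\frac{\sqrt n}{\sqrt n+2},\qquad \theta\equiv\frac{\sqrt n}{2}-\frac{\sigma}{1-\sigma},$$
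so that $\theta$ changes sign at $\sigma=\sigma_n$. All step-sizes are taken in $(0,1]$.

- If $\sigma_n<\sigma<1$, a constant step-size keeps the iterates in a 2-norm neighborhood of the central path for all scalings. The iteration-complexity is $O(\sqrt n\log\varepsilon^{-1})$ when $1-\sigma$ is any fixed fraction of $1-\sigma_n$ (Theorem 1).
- If $\sigma<\sigma_n$, there are a problem, a starting point at any prescribed distance $\gamma\in(0,1)$ from its central path, and a scaling rule for which no step-sizes reduce the gap to $(\gamma/4)^{1/\theta}$ times its initial value. The iterates are only required to be interior. The exponent $1/\theta$ is best possible (Theorem 2).

For example, if $n=10^4$ and $\sigma=1/2$, an initial deviation of $2^{-47}$ can prevent the gap from ever being halved. At $\sigma=\sigma_n$, every constant step-size can fail (Corollary 1).

The effect does not need extreme scalings. Suppose that each scaling differs from the dual HRVW/KSH/M scaling by blocks of condition number at most $(1+\chi)/(1-\chi)$. Then the threshold for sufficiently small step-sizes is exactly $\chi\sqrt n/(\chi\sqrt n+2)$ (Theorems 1 and 3). Our example also shows that the order $\sqrt n\log\varepsilon^{-1}$ in [5] cannot be improved by any choice of scalings, centering parameters in $[0,1]$ and step-sizes (Theorem 4).

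The source of these results is the first-order error term identified in [4,5]. Damping does not remove it, because it is of the same order in the step-size as the gain from centering. Starting from the formula in [5], we bound this term with the right constant. The main task is then to show that the bound is attained at every iteration, for step-sizes large or small. We construct a problem whose iterates move in a three-dimensional section of a four-dimensional cone at the greatest speed that primal-dual orthogonality permits. The deviation from the central path is placed in the fourth coordinate, where it obeys an exact scalar recurrence.

Section 2 describes the setting and the facts taken from [5]. Section 3 contains the one-step estimate and the analysis of the example. Section 4 states the algorithm and proves the main theorems. Section 5 deals with SDP.

### 1.1. Notation and terminology

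We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. A vector $x=(x_1,\dots,x_n)$ has blocks $x_i=(x_{i0},x_{i1})\in\Re\times\Re^{k_i-1}$, and its eigenvalues are the numbers $x_{i0}\pm\|x_{i1}\|$. They are at most $\sqrt2\|x\|$ in absolute value. We set
$$\operatorname{sp}(x)\equiv\max_i\|x_{i1}\|.$$
The matrix $\operatorname{diag}(1,-1,\dots,-1)$ of the appropriate order is denoted by $J$. Logarithms are natural.

## 2. The second-order cone program and preliminary discussion

### 2.1. The second-order cone program

Let $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_n$, where $\mathcal K_i=\{x_i\in\Re^{k_i}:x_{i0}\ge\|x_{i1}\|\}$ and $k_i\ge1$. Let $\mathcal K^0$ be its interior. We consider the dual pair
$$\min\{c^Tx:Ax=b,\ x\in\mathcal K\},\qquad\max\{b^Ty:A^Ty+s=c,\ s\in\mathcal K\}.$$
We assume that $A$ has full row rank. Thus $s$ determines $y$, which we omit. The set $F^0$ of feasible pairs $(x,s)\in\mathcal K^0\times\mathcal K^0$ is assumed nonempty.

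The Jordan product is defined blockwise by $x_i\circ s_i=(x_i^Ts_i,\ x_{i0}s_{i1}+s_{i0}x_{i1})$. Its unit $e$ has blocks $e_i=(1,0,\dots,0)$, and $\mathbf{mat}(x)$ is the matrix of the map $s\mapsto x\circ s$. The central path consists of the points of $F^0$ with $x\circ s=\nu e$ for some $\nu>0$.

### 2.2. Scalings and neighborhoods

Let $\mathcal G$ be the group of matrices $G=\operatorname{diag}(G_1,\dots,G_n)$ such that each $G_i^TJG_i$ is a positive multiple of $J$ and $(G_i)_{00}>0$. For $x\in\mathcal K^0$, let $T_x\in\mathcal G$ have the blocks
$$T_{x_i}=\begin{pmatrix}x_{i0}&x_{i1}^T\\x_{i1}&\beta_iI+x_{i1}x_{i1}^T/(\beta_i+x_{i0})\end{pmatrix},\qquad\beta_i=(x_i^TJx_i)^{1/2}.\tag{1}$$
Then $T_xe=x$ and $T_{x_i}JT_{x_i}=\beta_i^2J$. For $(x,s)\in\mathcal K^0\times\mathcal K^0$, define
$$\mu\equiv x^Ts/n,\qquad w\equiv T_xs,\qquad\rho\equiv\sqrt2\,\|w-\mu e\|/\mu.$$
We call $\rho$ the distance to the central path. The narrow and wide neighborhoods are
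$$\mathcal N_2(\gamma)=\{(x,s)\in F^0:\rho\le\gamma\},$$
$$\mathcal N_\infty^-(\Gamma)=\{(x,s)\in F^0:w_{i0}-\|w_{i1}\|\ge(1-\Gamma)\mu\ \text{ for all }i\}.$$

### 2.3. The MZ-family of directions

The MZ direction $(\Delta x,\Delta s)$ at $(x,s)\in F^0$, with scaling $G\in\mathcal G$ and centering parameter $\sigma$, is the Newton direction for
$$(G^Tx)\circ(G^{-1}s)=\nu e\tag{2}$$
subject to $A\Delta x=0$ and $\Delta s\in\operatorname{range}A^T$. Here $\nu$ is held fixed at $\sigma\mu$. The choice $G=I$ gives the AHO direction. In general, the MZ direction is the AHO direction of the problem written in the variables $\tilde x=G^Tx$ and $\tilde s=G^{-1}s$. Since $\Delta x^T\Delta s=0$, a step of size $\alpha$ changes $\mu$ to
$$\mu^+=(1-h)\mu,\qquad h\equiv\alpha(1-\sigma).\tag{3}$$

For $\chi\in[0,1]$, define
$$\mathcal G_\chi(x)\equiv\{G\in\mathcal G:\ \|\tilde x_{i1}\|\le\chi\,\tilde x_{i0}\ \text{ for all }i\}.$$
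Thus $\mathcal G_1(x)=\mathcal G$, while $\mathcal G_0(x)$ contains the dual HRVW/KSH/M scaling $T_x^{-1}$. The matrix $G_i^TT_{x_i}$ equals $T_{\tilde x_i}$ times an orthogonal matrix. Hence, for $\chi<1$, membership in $\mathcal G_\chi(x)$ means that each $G_i^TT_{x_i}$ has condition number at most $(1+\chi)/(1-\chi)$.

The following facts are taken from Proposition 2, Lemmas 2, 3, 7 and 9, and the proof of Lemma 5 in [5].

**Proposition 1.** *Let $(x,s)\in\mathcal K^0\times\mathcal K^0$, $W\equiv\mathbf{mat}(w)$ and $R\equiv T_x\mathbf{mat}(x)^{-1}\mathbf{mat}(s)T_x$. Then:*

*a) for every $G\in\mathcal G$, the pair $(\tilde x,\tilde s)$ has the same $\mu$ and $\rho$ as $(x,s)$, and $\rho\mu\le\sqrt2\|\tilde x\circ\tilde s-\mu e\|$;*

*b) $W-R$ is block diagonal with blocks $\operatorname{diag}\big(0,\ (w_{i1}^T\xi_i)I-w_{i1}\xi_i^T\big)$, where $\xi_i\equiv x_{i1}/x_{i0}$;*

*c) $\|R-\mu I\|\le3\rho\mu$;*

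*d) $\|u\circ v\|\le\sqrt2\|u\|\|v\|$ for all $u$ and $v$;*

*e) in terms of $u\equiv T_x^{-1}\Delta x$ and $v\equiv T_x\Delta s$, the linearization of (2) for $G=I$ reads $Ru+v=\sigma\mu e-w$.*

Our example is easier to analyze with another form of (2).

**Lemma 1.** *Let $G\in\mathcal G$ and $g_i\equiv G_ie_i$. The linearization of (2) is equivalent to that of*
$$x_i^Ts_i=\nu,\qquad(g_i^Tx_i)Js_i-(g_i^TJs_i)x_i=0,\qquad i=1,\dots,n.\tag{4}$$

*Proof.* Multiplying $G_i$ by a positive number affects neither system, so assume that $G_i^{-1}=JG_i^TJ$. Then $J\tilde s_i=G_i^TJs_i$, $\tilde x_{i0}=g_i^Tx_i$ and $\tilde s_{i0}=g_i^TJs_i$. Hence
$$G_i^T\big[(g_i^Tx_i)Js_i-(g_i^TJs_i)x_i\big]=\tilde x_{i0}J\tilde s_i-\tilde s_{i0}\tilde x_i=-(0,\ \tilde x_{i0}\tilde s_{i1}+\tilde s_{i0}\tilde x_{i1}).$$
Also $\tilde x_i^T\tilde s_i=x_i^Ts_i$. Thus the residual of each system is a constant linear image of the residual of the other. □

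## 3. Technical results

Lemma 4 bounds the distance to the central path after one step, for every problem. Lemmas 5–7 give a matching estimate from below for one problem. For $\sigma\in[0,1)$ we use the abbreviations
$$\omega\equiv\frac{\sigma}{1-\sigma},\qquad\theta_\chi\equiv\frac{\chi\sqrt n}{2}-\omega,\qquad\theta\equiv\theta_1,\qquad a\equiv(1-\sigma)\sqrt n,\qquad M\equiv1+a.$$

### 3.1. The first-order term

**Lemma 2.** *If $\|\xi_i\|\le\chi$ for all $i$, then $\|(W-R)u\|\le\chi\operatorname{sp}(u)\,\|w-\mu e\|$ for every $u$.*

*Proof.* By Proposition 1(b), the $i$-th block of $(W-R)u$ is
$$\big(0,\ (u_{i1}w_{i1}^T-w_{i1}u_{i1}^T)\xi_i\big).$$
The norm of the skew-symmetric matrix in this expression is the area of the parallelogram spanned by $u_{i1}$ and $w_{i1}$. So the block has norm at most $\chi\|u_{i1}\|\|w_{i1}\|$. Now square and sum over $i$. □

The next lemma adapts the orthogonality argument familiar from linear programming.

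**Lemma 3.** *Let $(x,s)\in\mathcal N_2(1/6)$ and $\sigma\in[0,1)$. Then the AHO direction exists, is unique, and satisfies*
$$\|u\|\le2M,\qquad\|v\|\le3M\mu,\qquad\operatorname{sp}(u)\le a/2+7M\rho.$$

*Proof.* Proposition 1(c) gives $u^TRu\ge\mu\|u\|^2/2$ for all $u$. Together with $u^Tv=0$, this shows that the homogeneous Newton system has only the zero solution. It also gives
$$\mu\|u\|^2/2\le u^T(\sigma\mu e-w)\le M\mu\|u\|,$$
which is the first bound.

Next write
$$\mu u+v=-(1-\sigma)\mu e+f,\qquad f\equiv\mu e-w-(R-\mu I)u.$$
Then $\|f\|\le\rho\mu/\sqrt2+6M\rho\mu\le7M\rho\mu$. By orthogonality,
$$\|v\|\le\|\mu u-v\|=\|\mu u+v\|\le a\mu+\|f\|\le3M\mu.$$
Finally, $\operatorname{sp}$ is a seminorm that vanishes at $e$ and is bounded by $\|\cdot\|$. Therefore
$$2\mu\operatorname{sp}(u)\le\operatorname{sp}(\mu u+v)+\operatorname{sp}(\mu u-v)\le a\mu+2\|f\|.\qquad\square$$

**Lemma 4.** *Let $(x,s)\in\mathcal N_2(1/6)$, $\sigma\in[0,1)$, $G\in\mathcal G_\chi(x)$ and $0<\alpha\le1/(6M)$. Then the MZ direction is well-defined, the step of size $\alpha$ leads to a point of $F^0$, and the distance $\rho^+$ of that point satisfies*
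$$(1-h)\rho^+\le(1-h+h\theta_\chi)\rho+7\alpha\chi M\rho^2+12M^2\alpha^2.\tag{5}$$
*Here $1-h+h\theta_\chi=1-\alpha+\alpha\chi a/2>0$.*

*Proof.* By Proposition 1(a) we may work in the scaled variables. Thus we assume that $G=I$ and $\|\xi_i\|\le\chi$. The new point is $(T_x(e+\alpha u),\,T_x^{-1}(w+\alpha v))$. It is interior, because $\sqrt2\alpha\|u\|<1$, $\sqrt2\alpha\|v\|<5\mu/6$, and the eigenvalues of $w$ are at least $5\mu/6$.

As in Lemma 5 of [5], Proposition 1(e) yields
$$(e+\alpha u)\circ(w+\alpha v)-\mu^+e=(1-\alpha)(w-\mu e)+\alpha(W-R)u+\alpha^2u\circ v.$$
By Proposition 1(a), $\rho^+\mu^+$ is at most $\sqrt2$ times the norm of this vector. Lemmas 2 and 3 and Proposition 1(d) now give
$$(1-h)\rho^+\le(1-\alpha)\rho+\alpha\chi(a/2+7M\rho)\rho+12M^2\alpha^2.\qquad\square$$

### 3.2. A problem that attains the bound

On $\Re^4$ we use the coordinates
$$[p,q,z,t]\equiv\big((p+q)/2,\ (p-q)/2,\ z,\ t\big),$$
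and we put $\bar e\equiv(0,0,0,1)$. The vector $[p,q,z,t]$ is interior to the second-order cone if and only if $p,q>0$ and $pq>z^2+t^2$. Moreover, $J[p,q,z,t]=[q,p,-z,-t]$.

Take $k_1=4$ and $k_2=\dots=k_n=1$, and consider
$$(\mathrm P_n)\qquad\min\{p/2:\ x_1=[p,1,z,0],\ \ x_2=\dots=x_n=z,\ \ x\in\mathcal K\}.$$
This is the problem of minimizing $z^2/2$ with the constraint $z\ge0$ repeated $n-1$ times. Repeating constraints to shape a central path is a known device; see Deza et al. [3].

The dual equality constraints say that $s_1=[1,q,-(s_2+\dots+s_n),t]$ with $q$ and $t$ free. So all equality constraints hold at the points
$$Z(\mu,z,t):\qquad x_1=[n\mu,1,z,0],\quad s_1=Jx_1+t\bar e,\quad x_i=z,\quad s_i=\frac z{n-1}\quad(i\ge2).$$
The map $Z$ is affine, and $x^Ts=n\mu$, so the parameter $\mu$ has its usual meaning. Define $\eta$ by
$$z^2=(n-1+\eta)\mu.$$
When $n=1$ we set $z=\eta=0$ throughout, and likewise $\Delta z=\kappa=0$ below. We have
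$$x_1^TJx_1=x_1^Ts_1=(1-\eta)\mu.\tag{6}$$
For $\mu>0$, the point $Z(\mu,z,t)$ lies in $F^0$ if and only if $z>0$ (when $n\ge2$) and
$$t^2<(1-\eta)\mu.\tag{7}$$

If $\eta=0$, then (1) gives $w_1=\mu e_1+t\sqrt\mu\,\bar e$, and $w_i=\mu$ for $i\ge2$. Hence, for $\gamma\in[0,1)$, the point
$$Z_\gamma\equiv Z\big(1,\sqrt{n-1},\gamma/\sqrt2\big)$$
lies in $F^0$ and has $\mu=1$, $\eta=0$ and $\rho=\gamma$.

**Lemma 5.** *Let $Z(\mu,z,t)\in F^0$ with $\eta\ge0$, and let $\sigma\in[0,1]$. Let $G\in\mathcal G$, put $g\equiv G_1e_1$, and suppose that $t=0$ or $g^T\bar e=0$. Then the MZ direction exists and is unique. A step of size $\alpha$ leads to $Z(\mu+\alpha\Delta\mu,\,z+\alpha\Delta z,\,t+\alpha\Delta t)$, where*
$$\Delta\mu=-(1-\sigma)\mu,\qquad2z\Delta z=(n-1)\sigma\mu-z^2,\qquad\Delta t=-t\Big(1+\frac{g^T\Delta x_1}{g^Tx_1}\Big).\tag{8}$$
*In particular, $\Delta x$ does not depend on $G$. If $h<1$ and $\kappa\equiv(\Delta z)^2/\mu$, then*
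$$(1-h)\eta^+=(1-\alpha)\eta+\alpha^2\kappa,\tag{9}$$
$$(n-1)(1-\sigma)^2+(1-\sigma^2)\eta\ \le\ 4\kappa\ \le\ n.\tag{10}$$

*Proof.* On the range of $Z$, system (4) becomes
$$n\mu-z^2=\nu,\qquad z^2=(n-1)\nu,\qquad t\big[(g^T\bar e)x_1-(g^Tx_1)\bar e\big]=0.\tag{11}$$
Under either hypothesis, (8) solves the linearization of (11) with $\nu=\sigma\mu$. Since $Z$ is affine, Lemma 1 shows that (8) defines an MZ direction.

For uniqueness, let $(\delta x,\delta s)$ solve the homogeneous Newton system. Suppose first that $t=0$. Then each $\tilde s_i$ is a positive multiple of $J\tilde x_i$. Hence $\mathbf{mat}(\tilde x)$ and $\mathbf{mat}(\tilde s)$ are commuting positive definite matrices. In the scaled variables,
$$0=\delta\tilde x^T\delta\tilde s=-\delta\tilde x^T\mathbf{mat}(\tilde x)^{-1}\mathbf{mat}(\tilde s)\,\delta\tilde x,$$
so $\delta x=0$ and then $\delta s=0$.

Suppose next that $g^T\bar e=0$, and let $\delta t\equiv\bar e^T\delta s_1$. The primal constraints give $\bar e^Tx_1=\bar e^T\delta x_1=0$. Therefore $t$ and $\delta t$ enter the linearization of (4) only through the last component of the vector equation for $i=1$. It follows that $(\delta x,\delta s)$, with $\delta t$ replaced by zero, solves the homogeneous system at $Z(\mu,z,0)$, and so vanishes. The remaining equation is $(g^Tx_1)\delta t=0$, whence $\delta t=0$.

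Expanding $(z+\alpha\Delta z)^2$ gives (9). For $n>1$,
$$4\kappa=\frac{[(n-1)(1-\sigma)+\eta]^2}{n-1+\eta}=(n-1)(1-\sigma)^2+(1-\sigma^2)\eta+\frac{\sigma^2\eta^2}{n-1+\eta}.$$
The second expression gives the lower bound in (10). The first is at most $n-1+\eta\le n$. □

Thus the scaling affects only $t$. We now choose it so as to keep $t$ large.

**Lemma 6.** *Let $Z(\mu,z,t)\in F^0$ with $\eta\ge0$ and $t>0$, and let $\sigma,\chi\in[0,1)$. There is a scaling $G\in\mathcal G_\chi(x)$ with $g^T\bar e=0$ such that, for every step-size $\alpha>0$,*
$$\frac{t^+}{t}\ge1-\frac h2+h\Psi_\chi,\qquad\Psi_\chi\equiv\frac{\chi\sqrt{n(1-\eta)+\omega^2\eta^2}-\omega(2-\eta)}{2(1-\eta)}.\tag{12}$$
*Moreover, if $\theta\ge0$, the value of this expression at $\chi=1$ satisfies*
$$\Psi_1\ge\theta(1+\eta/2).\tag{13}$$

*Proof.* Let $d\equiv1-\eta$, and write $(u_0,u_1)\equiv T_{x_1}^{-1}\Delta x_1\in\Re\times\Re^3$, where $\Delta x_1=[n\Delta\mu,0,\Delta z,0]$. By (8),
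$$2x_1^TJ\Delta x_1=(\sigma-d)\mu,\qquad\Delta x_1^TJ\Delta x_1=-\kappa\mu.$$
Since $T_{x_1}JT_{x_1}=d\mu J$ by (6), it follows that
$$u_0=\frac{\sigma-d}{2d},\qquad\|u_1\|^2=u_0^2+\frac\kappa d.$$
Using (10), we obtain
$$\begin{aligned}4d^2\|u_1\|^2&\ge(\sigma-d)^2+d\big[(n-1)(1-\sigma)^2+(1-\sigma^2)(1-d)\big]\\&=nd(1-\sigma)^2+\sigma^2\eta^2\ >\ 0.\end{aligned}\tag{14}$$

Let $\bar x\equiv(1,-\chi u_1/\|u_1\|)$. Take $G_1\equiv T_{x_1}^{-1}T_{\bar x}$, and $G_i\equiv1$ for $i\ge2$. Then $G_1^Tx_1=\bar x$, so $G\in\mathcal G_\chi(x)$, and $g=T_{x_1}^{-1}\bar x$.

By (1), $\bar e$ is an eigenvector of the symmetric matrix $T_{x_1}$. It is orthogonal to $\Delta x_1$, and hence also to $(u_0,u_1)$, to $\bar x$ and to $g$. Furthermore, $g^Tx_1=1$ and $g^T\Delta x_1=u_0-\chi\|u_1\|$. Therefore (8) gives
$$\frac{t^+}t=1-\alpha(1+u_0)+\alpha\chi\|u_1\|=1-\frac h2+\alpha\Big[\chi\|u_1\|-\frac{\sigma(1+d)}{2d}\Big].$$
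Together with (14), this proves (12).

If $\theta\ge0$, then $\omega^2\le n/4$. So the square root in (12) is at most $\sqrt n(1-\eta/2)$. Rationalizing the numerator, we find
$$\Psi_1=\frac{n-4\omega^2}{2\big[\sqrt{n(1-\eta)+\omega^2\eta^2}+\omega(2-\eta)\big]}\ge\frac{\theta}{1-\eta/2}\ge\theta\Big(1+\frac\eta2\Big).\qquad\square$$

For infinitesimal steps and $\chi$ near one, (12) says that $t$ behaves like $\mu^{1/2-\theta}$. A longer step may fall short of this rate. However, it also increases $\eta$ by (9), and this speeds up the later growth of $t$ by (13). The next lemma shows that the gain covers the loss.

**Lemma 7.** *Suppose that $\theta\ge0$. There is $\lambda\in[0,1/2]$, depending only on $n$ and $\sigma$, with the following property. If $h\in[0,1)$, $\eta\in[0,1]$ and*
$$\eta^+-\eta\ge\frac{(n-1)h^2/4-\omega h\eta}{1-h},\tag{15}$$
*then*
$$\log\Big[1-\frac h2+h\theta\Big(1+\frac\eta2\Big)\Big]+\lambda(\eta^+-\eta)\ \ge\ \Big(\frac12-\theta\Big)\log(1-h).\tag{16}$$

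*Proof.* If $\theta\le1/2$, take $\lambda=0$ and use $(1-h)^{1/2-\theta}\le1-(1/2-\theta)h$.

Otherwise let $\ell\equiv\theta-1/2>0$ and $\lambda\equiv\theta^2/(2\theta^2+\omega^2)$. Then $\lambda\le1/2$ and $\lambda\omega\le\theta/2$. So the argument of the first logarithm is at least $1+h(\ell+\lambda\omega\eta)$. We use (15) and the inequalities
$$\log(1+\tau)\ge\tau-\frac{\tau^2}2\quad(\tau\ge0),\qquad-\log(1-h)\le h+\frac{h^2}{2(1-h)}.$$
They show that the left side of (16) minus the right side is at least $Bh^2/(1-h)$, where
$$B\equiv\frac{\lambda(n-1)}4-\lambda\omega-\frac{(\ell+\lambda\omega)^2}2-\frac\ell2.$$
Since $\sqrt n/2=\ell+\omega+1/2$, we have $(n-1)/4=(\ell+\omega)^2+\ell+\omega$. Also $\ell^2+\ell\le\theta^2$. Hence
$$B=\lambda\ell\omega+\lambda\Big(1-\frac\lambda2\Big)\omega^2-\Big(\frac12-\lambda\Big)(\ell^2+\ell)\ \ge\ \frac{\lambda\omega^2}2-\Big(\frac12-\lambda\Big)\theta^2=0.\qquad\square$$

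## 4. The algorithm and its centering threshold

The following scheme includes both algorithms of [5].

**Algorithm MZ.** Start from $(x^0,s^0)\in F^0$. For $k=0,1,\dots$:

1. Choose $\sigma_k\in[0,1]$.
2. Take a scaling $G^k\in\mathcal G$ and compute the MZ direction $(\Delta x^k,\Delta s^k)$.
3. Choose $\alpha_k\in(0,1]$ and set $(x^{k+1},s^{k+1})=(x^k,s^k)+\alpha_k(\Delta x^k,\Delta s^k)$.

The algorithm *breaks down* if the Newton system is singular or the new point is not in $F^0$. A *run* is a finite or infinite sequence of iterates generated without breakdown. A *scaling rule* determines $G^k$ from $k$, $(x^k,s^k)$ and $\sigma_k$. The step-sizes may be chosen with full knowledge of the rule.

### 4.1. Polynomial convergence above the threshold

**Theorem 1.** *Let $\chi\in[0,1]$ and $\chi\sqrt n/(\chi\sqrt n+2)<\sigma<1$, so that $\zeta\equiv\sigma-\chi a/2>0$. Let*
$$0<\gamma\le\frac\zeta{42},\qquad\bar\alpha\equiv\frac{\gamma\zeta}{24M^2}.$$
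*Suppose that $(x^0,s^0)\in\mathcal N_2(\gamma)$, and that $\sigma_k=\sigma$, $G^k\in\mathcal G_\chi(x^k)$ and $\alpha_k\le\bar\alpha$ for all $k$. Then Algorithm MZ never breaks down, and all iterates lie in $\mathcal N_2(\gamma)$. If $\alpha_k=\bar\alpha$ for all $k$, then $\mu_k\le\varepsilon\mu_0$ as soon as*
$$k\ge\frac{24M^2}{\gamma\zeta(1-\sigma)}\log\varepsilon^{-1}.$$

*Proof.* Lemma 4 applies at every point of $\mathcal N_2(\gamma)$. We have $h\theta_\chi=-\alpha\zeta$ and $\chi M\le1+2\sigma\le3$. The right side of (5) increases with $\rho$, so $\rho\le\gamma$ implies
$$(1-h)\rho^+\le(1-h)\gamma+\alpha\big(-\zeta\gamma+21\gamma^2+12M^2\alpha\big)\le(1-h)\gamma.$$
The assertions follow by induction and from (3). □

Fix $\tau\in(0,1)$ and take $\gamma=\zeta/42$. For the whole family ($\chi=1$), the choice $1-\sigma=\tau(1-\sigma_n)$ gives $\zeta=1-\tau$ and $M\le3$. The bound is then $O(\sqrt n\log\varepsilon^{-1})$. For a constant $\sigma\in(0,1)$ and $\chi\le2\tau\omega/\sqrt n$, we have $\zeta\ge(1-\tau)\sigma$, and the bound is $O(n\log\varepsilon^{-1})$.

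### 4.2. The attainable accuracy below the threshold

**Theorem 2.** *Let $n\ge1$, $0\le\sigma<\sigma_n$ and $\gamma\in(0,1)$.*

*a) There is a scaling rule for $(\mathrm P_n)$ such that every run from $Z_\gamma\in\mathcal N_2(\gamma)$ with all $\sigma_k\le\sigma$ satisfies*
$$\mu_k>(\gamma/4)^{1/\theta}\mu_0\qquad\text{for all }k.$$
*The Newton system is nonsingular at every iterate of such a run.*

*b) Let $C\equiv14M/((1-\sigma)\theta)$ and $(C\gamma)^{1/\theta}<\varepsilon<1$. There is $\alpha>0$, depending only on $n,\sigma,\gamma$ and $\varepsilon$, such that Algorithm MZ with $\sigma_k=\sigma$ and $\alpha_k=\alpha$ reaches $\mu_k\le\varepsilon\mu_0$ without breakdown. This holds for every SOCP with $n$ cones, every starting point in $\mathcal N_2(\gamma)$ and all scalings.*

*Proof.* a) At iteration $k$, apply Lemma 6 with centering parameter $\sigma_k$. Choose $\chi_k<1$ so close to one that $\Psi_{\chi_k}\ge\Psi_1-2^{-k-4}$, and let $G^k$ be the resulting scaling.

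We show by induction that the iterates have the form $Z(\mu_k,z_k,t_k)$ with $\eta_k\in[0,1)$ and $t_k>0$. Suppose this holds for $k$. Lemma 5 gives nonsingularity and the form of the next iterate, and (7) and (9) give $\eta_{k+1}\in[0,1)$.

Let $h_k\equiv\alpha_k(1-\sigma_k)$. Replacing $\sigma_k$ by $\sigma$ can only decrease $\theta$ and increase $\omega$. So (12) and (13) yield, with $\theta$ now referring to $\sigma$,
$$\frac{t_{k+1}}{t_k}\ge(1-2^{-k-3})\Big[1-\frac{h_k}2+h_k\theta\Big(1+\frac{\eta_k}2\Big)\Big].\tag{17}$$
Here we used that the bracket is at least $1/2$. In particular $t_{k+1}>0$, which completes the induction.

Since $1-\alpha_k\ge1-h_k-\omega h_k$, relations (9) and (10) imply (15) at each iteration. Take logarithms in (17), apply Lemma 7, and sum. Using $\prod_{j\ge0}(1-2^{-j-3})\ge3/4$, $\eta_0=0$ and $\mu_0=1$, we obtain
$$t_k\ge\frac34\exp(-\lambda\eta_k)\,t_0\,\mu_k^{1/2-\theta}\ge\frac{3\exp(-1/2)}{4\sqrt2}\,\gamma\,\mu_k^{1/2-\theta}>\frac\gamma4\,\mu_k^{1/2-\theta}.$$
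By (7), $t_k<\mu_k^{1/2}$. Hence $\mu_k^\theta>\gamma/4$.

b) Let $\bar\rho\equiv2/C=(1-\sigma)\theta/(7M)$, which is at most $1/14$. For $\alpha\le1/(6M)$, put
$$\tau\equiv\frac{h\theta}{1-h},\qquad\delta\equiv\frac{12M^2\alpha}{(1-\sigma)\theta},\qquad r_k\equiv\rho_k+\delta.$$
As long as $r_k\le\bar\rho$, Lemma 4 with $\chi=1$ shows that the next iterate exists and that
$$r_{k+1}\le r_k+\tau r_k(1+r_k/\bar\rho).$$
The function $\psi(r)\equiv r/(\bar\rho+r)$ is increasing and concave, and $\psi'(r)\,r(1+r/\bar\rho)=\psi(r)$. Therefore $\psi(r_{k+1})\le(1+\tau)\psi(r_k)$.

Let $N\equiv\lceil\log\varepsilon/\log(1-h)\rceil$. As $\alpha\to0$,
$$(1+\tau)^N\,\frac{\gamma+\delta}{\bar\rho}\ \longrightarrow\ \frac{\varepsilon^{-\theta}\gamma}{\bar\rho}<\frac12.$$
Fix $\alpha$ so small that the left side is at most $1/2$. By induction, $\psi(r_k)\le1/2$, that is $r_k\le\bar\rho$, for all $k\le N$. Finally, $\mu_N\le\varepsilon\mu_0$ by (3). □

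For fixed $\sigma$, the constant $C$ tends to $28$ as $n\to\infty$. So for large $n$ the two parts differ only by an absolute factor in $\gamma$.

**Corollary 1.** *For $n\ge1$ and $\sigma\in[0,1)$, the following are equivalent:*

*a) there are $\gamma\in(0,1)$ and $\alpha\in(0,1]$ such that Algorithm MZ with $\sigma_k=\sigma$ and $\alpha_k=\alpha$ never breaks down, for every SOCP with $n$ cones, every starting point in $\mathcal N_2(\gamma)$ and all scalings;*

*b) $\sigma>\sqrt n/(\sqrt n+2)$.*

*Proof.* Theorem 1 shows that b) implies a). Now let $\sigma\le\sigma_n$. The construction leading to (17) only needs $\theta\ge0$. An infinite run with a constant step-size would therefore have $h\in(0,1)$ and
$$\frac{t_k}{\sqrt{\mu_k}}\ge\frac{3t_0}4\Big(\frac{1-h/2}{\sqrt{1-h}}\Big)^k\ \longrightarrow\ \infty.$$
This contradicts (7). □

*Remark.* In the parametrization $\sigma=1-\delta/\sqrt{2n}$ of [5], the threshold is $\delta=2\sqrt{2n}/(\sqrt n+2)<2\sqrt2$. Theorem 2(a) is consistent with the predictor-corrector algorithm of [5], whose corrector steps have $\sigma_k=1$. It shows that any method of the above form that converges for all scalings must use centering parameters with $\sup_k\sigma_k\ge\sigma_n$ on $(\mathrm P_n)$.

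### 4.3. Scalings close to a commutative one

The hypothesis on $\sigma$ in Theorem 1 is also sharp for $0<\chi<1$. In this case the lower bound needs a restriction on the run.

**Theorem 3.** *Let $\chi,\sigma,\Gamma,\gamma\in(0,1)$, and suppose that*
$$\theta'\equiv\frac{\chi\sqrt n}2-\frac{2-\Gamma}{2\sqrt{1-\Gamma}}\;\omega>0.$$
*There is a scaling rule for $(\mathrm P_n)$ with $G^k\in\mathcal G_\chi(x^k)$ that has the following property. Consider any run from $Z_\gamma$ with $\sigma_k=\sigma$ that either stays in $\mathcal N_\infty^-(\Gamma)$ or has all $\alpha_k\le4\sigma\Gamma/n$. Then*
$$\mu_k>(\gamma/\sqrt2)^{\max\{2,\,1/\theta'\}}\mu_0\qquad\text{for all }k.$$

*Proof.* Use the scaling of Lemma 6 at every iteration, and let $\theta''\equiv\min\{\theta',1/2\}$. Suppose that $t_k>0$ and $0\le\eta_k\le\Gamma$. Since $(2-\eta)/\sqrt{1-\eta}$ increases with $\eta$,
$$\Psi_\chi\ge\frac1{\sqrt{1-\eta_k}}\Big[\frac{\chi\sqrt n}2-\frac{2-\eta_k}{2\sqrt{1-\eta_k}}\,\omega\Big]\ge\theta''.$$
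Hence
$$t_{k+1}/t_k\ge1-(1/2-\theta'')h_k\ge(1-h_k)^{1/2-\theta''}.$$

We check that $\eta_{k+1}\le\Gamma$. If the new point is in $\mathcal N_\infty^-(\Gamma)$, this follows from (6), because $w_{10}=x_1^Ts_1$. If instead $\alpha_k\le4\sigma\Gamma/n$, then (9) and (10) give
$$(1-h_k)\eta_{k+1}\le(1-\alpha_k)\Gamma+\alpha_k\sigma\Gamma=(1-h_k)\Gamma.$$
By induction and (7), $\mu_k^{1/2}>t_k\ge(\gamma/\sqrt2)\mu_k^{1/2-\theta''}$, which is the claim. □

If $0<\sigma<\chi\sqrt n/(\chi\sqrt n+2)$, then $\theta'>0$ for small $\Gamma$. So all sufficiently small step-sizes fail, whereas above this value they are safe by Theorem 1.

For fixed $\sigma$ and $\Gamma$, Theorem 3 applies once $\chi$ exceeds a constant times $1/\sqrt n$. A long-step algorithm therefore cannot tolerate arbitrary perturbations of the dual HRVW/KSH/M scaling within $\mathcal G$ whose relative size is independent of $n$.

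### 4.4. A lower bound for the best scalings

The same problem shows that favorable scalings cannot improve the order of the bound in [5]. No neighborhood is imposed. For comparison, Todd and Ye [11] proved an $\Omega(n^{1/3})$ bound for a class of long-step linear programming algorithms.

**Theorem 4.** *Let $n\ge2$. Every run of Algorithm MZ on $(\mathrm P_n)$ from the central point $Z_0$ needs at least $\frac12\sqrt{n-1}\,\log\varepsilon^{-1}$ iterations to reach $\mu_k\le\varepsilon\mu_0$.*

*Proof.* By Lemma 5, all iterates have the form $Z(\mu_k,z_k,0)$ with $0\le\eta_k<1$, whatever the scalings. Relations (9) and (10) give $(n-1)h_k^2/4<1-h_k$. Hence
$$\log\frac{\mu_k}{\mu_{k+1}}\le2\sinh\Big(\frac12\log\frac1{1-h_k}\Big)=\frac{h_k}{\sqrt{1-h_k}}<\frac2{\sqrt{n-1}}.\qquad\square$$

## 5. The MZ-family for semidefinite programming

Consider an SDP over real symmetric or complex Hermitian matrices of order $r\ge2$. Put
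$$X\circ S=\frac{XS+SX}2,\qquad\mu=\frac{\operatorname{tr}XS}r,\qquad\rho=\frac{\|X^{1/2}SX^{1/2}-\mu I\|_F}\mu.$$
The MZ direction with a nonsingular scaling $P$ is the Newton direction for $(PXP^*)\circ(P^{-*}SP^{-1})=\nu I$. Call $\sigma\in[0,1)$ *admissible* if statement a) of Corollary 1 holds with "every SOCP with $n$ cones" replaced by "every SDP of order $r$".

**Theorem 5.** *In the complex case, $\sigma$ is admissible if and only if $\sigma>\sqrt r/(\sqrt r+2\sqrt2)$. In the real case this condition is sufficient, and for $r\ge4$ the condition $\sigma>\sqrt r/(\sqrt r+4)$ is necessary.*

*Proof. Sufficiency.* Set $n=r/2$, $e=I$ and $\|\cdot\|=\|\cdot\|_F/\sqrt2$, so that $\|e\|=\sqrt n$. Let $\operatorname{sp}(u)$ be half the difference between the extreme eigenvalues of $u$. This is again a seminorm that vanishes at $e$ and is bounded by $\|\cdot\|$. We verify the facts used in Lemmas 3 and 4, with $\chi=1$.

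Proposition 1(d) and the bound $\sqrt2\|u\|$ on eigenvalues are clear. Part (a) follows from
$$(\rho\mu)^2=\operatorname{tr}(XS-\mu I)^2\le\|X\circ S-\mu I\|_F^2,$$
since the trace is invariant under scaling.

For the remaining facts, assume that $P=I$ and $X=\operatorname{diag}(x_1,\dots,x_r)$. Let
$$w=X^{1/2}SX^{1/2},\qquad u=X^{-1/2}\Delta XX^{-1/2},\qquad v=X^{1/2}\Delta SX^{1/2}.$$
Multiplying entry $(j,l)$ of the Newton equation by $2\sqrt{x_jx_l}/(x_j+x_l)$ gives part (e), with
$$(Ru)_{jl}=(w\circ u)_{jl}+\frac12\,\frac{x_j-x_l}{x_j+x_l}\,(uw-wu)_{jl}.$$
Evaluating the commutator in an eigenbasis of $u$, we get
$$\|Ru-w\circ u\|\le\tfrac12\|uw-wu\|\le\operatorname{sp}(u)\|w-\mu e\|.$$
This is Lemma 2. Together with part (d) it implies part (c). The proofs of Lemmas 3 and 4 and of Theorem 1 now apply unchanged.

*Necessity.* In the complex case let $d=2$ and
$$\Phi([p,q,z,t])\equiv\begin{pmatrix}p&z+\mathrm it\\z-\mathrm it&q\end{pmatrix}.$$
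In the real case let $d=4$, and let $\Phi$ be the usual real $4\times4$ form of this matrix. In both cases,
$$\Phi(x\circ s)=\Phi(x)\circ\Phi(s),\qquad\operatorname{tr}\Phi(x)\Phi(s)=d\,x^Ts.$$
Since $T_g$ is the quadratic representation of $g^{1/2}$ [5, Sect. 2.3], we also have $\Phi(T_gx)=\Phi(g)^{1/2}\Phi(x)\Phi(g)^{1/2}$.

Put $n=r/d\ge1$. Consider minimizing $dp/2$ over the positive semidefinite matrices $X=\operatorname{diag}(\Phi([p,1,z,0]),\,zI_{r-d})$. With $x_1$ and $s_1$ as in $Z(\mu,z,t)$, the matrices
$$X=\operatorname{diag}\big(\Phi(x_1),\,zI_{r-d}\big),\qquad S=\operatorname{diag}\Big(\Phi(s_1),\,\frac z{n-1}I_{r-d}\Big)$$
satisfy the primal and dual equality constraints, and $\operatorname{tr}XS=r\mu$. If $r=d$, the second blocks are absent and $z=0$. The image of $Z_\gamma$ has $\rho=\gamma\sqrt{d/2}$.

With $P=\operatorname{diag}(\Phi(g)^{1/2},I)$, the centrality equation on this family reduces to (11). So the MZ direction is given by (8), unless the Newton system is singular, which is itself a breakdown. The computations from (8) to (17) use $n$ only as a real number at least one. The proof of Corollary 1 therefore shows that no $\sigma\le\sqrt n/(\sqrt n+2)$ is admissible. □

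*Remark.* Some cases are not settled here. The stalling runs start arbitrarily near the central path, but not on it. They also use a cone of dimension four, so the threshold may be smaller when all $k_i\le3$. We have not determined the exact threshold for real SDP, nor whether step-sizes tending to zero can ensure convergence at $\sigma=\sigma_n$.
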